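# Splitting Past Local Minimisers: Global Convergence of Shadow Sequences in Robust Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle point avoidance theorems show that splitting methods end at local minimisers. We prove that a splitting method can also avoid every local minimiser that is not global. Our setting is robust phase retrieval with the $\ell_1$ loss, which is known to have spurious sharp local minimisers. Each of them attracts the forward-backward method, and each is the shadow of a fixed point of the Davis–Yin method. Nevertheless, given $O(d)$ Gaussian measurements of a signal in $\mathbb R^d$, a small constant fraction of them corrupted adversarially, the Davis–Yin method with constant parameters converges linearly to the signal, up to sign, from almost every initial point. The proof uses no merit function. It rests on the fact that the derivative of the iteration, read over many steps, concentrates around its population counterpart, although the second derivative of the objective does not.

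## 1 Introduction

Consider the problem

$$\min_x\ \varphi(x):=f(x)+g(x)+h(x),\tag{1}$$

where $f$ and $g$ have computable proximal operators and $h$ is smooth. With a stepsize $\gamma>0$ and a relaxation parameter $\lambda>0$, the Davis–Yin (DY) method [10] reads

$$x^k=\operatorname{prox}_{\gamma f}(z^k),\quad y^k=\operatorname{prox}_{\gamma g}\big(2x^k-z^k-\gamma\nabla h(x^k)\big),\quad z^{k+1}=z^k+\lambda(y^k-x^k).\tag{2}$$

For smooth $f$ and short steps, Atenas [2] showed, under structural assumptions, that a damped version of the *shadow sequence* $(x^k)$ converges almost surely to a local minimiser. In that regime, the DY and forward-backward (FB) methods decrease the same envelope, and in the experiments of [2] they reach the same limits. That paper asks why splitting is nonetheless the more robust method, and what can be said when $f$ is an indicator function.

Convergence to local minimisers is most useful when all of them are global. Wang, Díaz and Jiang [24] recently showed that this fails for a standard model of weakly convex optimisation, robust phase retrieval:

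$$\min_{\theta\in\mathbb R^d}\ F(\theta):=\frac1n\sum_{i=1}^n\big|\langle a_i,\theta\rangle^2-\beta_i^2\big|.\tag{3}$$

Here the $a_i$ are independent standard Gaussian vectors, and $\beta_i=|\langle a_i,\theta^\star\rangle|$ unless the $i$-th measurement is corrupted. Without corruption, the population risk has no spurious local minimiser. Yet for fixed $d\ge4$ and $n\to\infty$, the expected number of spurious *sharp* local minimisers of $F$ is at least of order $n^{d/2-1}$, and one exists with asymptotic probability at least $0.136$ [24, Theorem 3.3]. Saddle point avoidance therefore cannot give global convergence for (3).

We show that the DY method solves (3) all the same. To write (3) in the form (1) with one kink per coordinate, list each measurement twice: $a_{n+i}:=-a_i$ and $\beta_{n+i}:=\beta_i$. Give $\mathcal H:=\mathbb R^{2n}$ the inner product $\langle x,y\rangle=\frac1{2n}\sum_i x_iy_i$. Put $A\theta:=(\langle a_i,\theta\rangle)_{i\le 2n}$, and let $P$ be the orthogonal projection onto $V:=\operatorname{ran}A$. Take

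$$f=\iota_V,\qquad g(x)=\frac1{2n}\sum_{i=1}^{2n}2\big((x_i)_+^2-\beta_i^2\big)_+,\qquad h(x)=\tfrac12\big(\|\beta\|^2-\|x\|^2\big),\tag{4}$$

where $\iota_V$ is the indicator function of $V$. Then $\varphi(A\theta)=\frac12F(\theta)$, and (2) becomes

$$\begin{cases}x^k=Pz^k=:A\theta^k,\qquad w^k=(2+\gamma)x^k-z^k,\\ y_i^k=\min\big\{w_i^k,\ \max\{\beta_i,\ w_i^k/(1+4\gamma)\}\big\},\\ z^{k+1}=z^k+\lambda(y^k-x^k).\end{cases}\tag{5}$$

*Related work.* Envelope-based analyses of nonconvex splitting [16, 22, 4, 1] require one proximal term to be smooth. Two nonsmooth terms are treated in [25], with a stepsize tied to the number of iterations, and in [3]. Saddle point avoidance was proved for gradient descent in [15], for proximal methods in [8], and for splitting methods in [17, 2]. These results do not distinguish between local minimisers. Closest in spirit to our work, Fannjiang and Zhang [12] showed that the attracting fixed points of a Douglas–Rachford method for the amplitude least-squares loss are solutions; see also [6]. This is a local statement, which does not exclude nonconvergent orbits.

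For (3), the recovery guarantees in [11, 9] start near the signal, typically from a spectral estimate. Global results are known for the smooth quartic loss [21, 7], and for smooth losses the population landscape transfers to the sample [18]. Spurious minimisers of a nonsmooth empirical risk can be dealt with by smoothing the loss [26] or by injecting noise [13]. With corrupted data, exact recovery in [26] needs a second algorithm.

*Novelty.* Our main result is Theorem 1. Fix $\lambda\in(0,1)$ and a small enough $\gamma$, independent of $n$ and $d$, and let $n/d$ exceed a constant. Then, with high probability, the following holds for every signal and every corruption of a small constant fraction of the measurements: for almost every $z^0\in\mathcal H$, the sequence $(\theta^k)$ converges linearly to $\theta^\star$ or $-\theta^\star$. In particular, almost every orbit started next to a spurious sharp minimiser leaves it and finds the signal. Corollary 1 bounds the duration of the global phase by a polynomial in $n$.

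The idea is to regard each coordinate of the multiplier as a scalar recursion driven by the shadow sequence. Its derivative with respect to past inputs is a bounded nonnegative kernel, which obeys a uniform law of large numbers. An integration by parts shows that the mass of this kernel reflects the curvature of the population risk. The method therefore feels the negative curvature of the population risk even where $F$ has a sharp minimum.

*Structure of the paper.* Section 2 collects probabilistic facts. Section 3 studies the iteration operator. Section 4 shows that an orbit finds the signal unless it stays near a population saddle forever. Section 5 shows that such orbits form a null set. Section 6 lists limitations and open questions.

## 2 Notation and Preliminaries

For $E\subseteq\{1,\dots,2n\}$, we call $|E|:=\#E/(2n)$ its *density*, and write $1_E$ for the corresponding coordinate projection. We put $P^\perp:=I-P$. The symbol $\mathbb E$ denotes expectation over $a\sim N(0,I_d)$, and $\mathbb E_n$ denotes the average over $a_1,\dots,a_{2n}$.

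### 2.1 Regular Samples

We call the sample *$\varepsilon$-regular* if

$$\big|\mathbb E_n[\ell\ell'1_S]-\mathbb E[\ell\ell'1_S]\big|\le\varepsilon\|\ell\|_{L^2}\|\ell'\|_{L^2}\tag{6}$$

for all affine functions $\ell,\ell'$ on $\mathbb R^d$ and every intersection $S$ of at most $1/\varepsilon$ open or closed half-spaces. This is the only property of the sample that we use.

**Lemma 1.** For each $\varepsilon>0$ there are $C_\varepsilon,c_\varepsilon>0$ such that a Gaussian sample with $n\ge C_\varepsilon d$ is $\varepsilon$-regular with probability at least $1-C_\varepsilon e^{-c_\varepsilon n}$.

*Proof.* By symmetry, it suffices to average over $i\le n$. By polarisation, we may take $\ell=\ell'$ of unit norm. Fix $H\ge2$. Intersections of at most $1/\varepsilon+1$ half-spaces form a class of VC dimension $O_\varepsilon(d)$ [5]. By the Vapnik–Chervonenkis inequality, if $n/d$ is large, their empirical and Gaussian measures all differ by at most $H^{-3}$, except with exponentially small probability. Since $\min\{\ell^2,H^2\}=\int_0^H2t\,1_{\{|\ell|>t\}}\,dt$, the two means of $\min\{\ell^2,H^2\}1_S$ differ by at most $2/H$.

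The remainder is at most $\ell^21_{\{|\ell|>H\}}$. Its Gaussian mean is at most $3/H^2$, and it is nonzero at no more than $m=\lceil 2n/H^2\rceil$ sample points. An $m\times d$ Gaussian matrix has norm above $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$ (see [23]). A union bound over the $\binom nm$ choices of rows shows that the empirical mean of the remainder is $O(H^{-2}\log H)$ uniformly in $\ell$, except with exponentially small probability. Now take $H$ large. ∎

The iteration (5) is positively homogeneous in $(z,\beta)$, so we may normalise the signal.

**Assumption 1.** We have $d\ge2$, the sample is $\varepsilon$-regular, and $e:=\theta^\star$ is a unit vector. All $\beta_i$ are nonnegative, and $\beta_i=|\langle a_i,e\rangle|$ outside a set $E_{\rm out}$ of density at most $\varepsilon$.

This assumption is in force until Theorem 1. We write $\tau:=\langle a,e\rangle$ and $\mathbf e:=Ae/\|Ae\|$.

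**Choice of constants.** The parameter $\lambda\in(0,1)$ is fixed. A radius $\delta\in(0,0.1)$, the stepsize $\gamma$, and $\varepsilon$ are chosen *in this order*, each small enough in terms of its predecessors. When a lemma contains further parameters, $\varepsilon$ may depend on them too. Such lemmas are used for only finitely many parameter values, determined by $(\lambda,\delta,\gamma)$. The letter $C$ denotes absolute constants, and $o(1)$ denotes quantities that tend to zero with $(\delta,\gamma,\varepsilon)$. All these estimates are uniform in $n$, $d$ and the data.

Define the wedge $W(\theta):=\{a:\langle a,\theta\rangle>|\tau|\}$.

**Lemma 2.** The following hold.

(i) $\|A^*A-I\|\le\varepsilon$, and $\|1_EP\|^2\le5\sqrt{|E|}+3\varepsilon$ for every $E$.

(ii) $F(\theta)-F(e)\ge\frac12\|\theta-e\|\,\|\theta+e\|$ for every $\theta$.

(iii) Suppose $\|\theta\pm e\|\ge1/30$ for both signs, and $\|y-A\theta\|\le t\le1$. Outside a set of density $C(\sqrt t+\varepsilon)$, we have $y_i>\beta_i$ if $a_i\in W(\theta)$, and $y_i<\beta_i$ otherwise.

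*Proof.* (i) The first bound is (6) with $S=\mathbb R^d$. For a unit vector $\theta$, truncation at level $H$ gives $\|1_EA\theta\|^2\le H^2|E|+3H^{-2}+2\varepsilon$. Take $H^2=|E|^{-1/2}$.

(ii) Let $\ell=\langle\cdot,\theta-e\rangle$ and $\ell'=\langle\cdot,\theta+e\rangle$. The triangle inequality gives
$$F(\theta)-F(e)\ge\mathbb E_n|\ell\ell'|-2\|1_{E_{\rm out}}A(\theta-e)\|\,\|1_{E_{\rm out}}A(\theta+e)\|.$$
Apply (6) on the four sign regions, item (i), and the Gaussian inequality $\mathbb E|\ell\ell'|\ge\frac2\pi\|\ell\|_{L^2}\|\ell'\|_{L^2}$.

(iii) Discard $E_{\rm out}$, the indices with $|\langle a_i,\theta\pm e\rangle|\le\sqrt t$ for some sign, and those with $|y_i-\langle a_i,\theta\rangle|>\sqrt t$. By (6) and Chebyshev's inequality, these have total density at most $C(\sqrt t+\varepsilon)$. For every other index, $y_i-\beta_i$ has the sign of the nonzero number $\langle a_i,\theta\rangle-|\langle a_i,e\rangle|$. ∎

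### 2.2 The Population Risk

The function $R(\theta):=\frac12\mathbb E|\langle a,\theta\rangle^2-\tau^2|$ is continuously differentiable off $\{\pm e\}$, with

$$\nabla R(\theta)=(M(\theta)-I)\theta,\qquad M(\theta):=4\,\mathbb E[1_{W(\theta)}aa^\top].\tag{7}$$

By [9] (see also [24, Proposition 3.1]), the zeros of $\nabla R$ are the origin and the points of the sphere
$$\Sigma:=\{\theta\perp e:\|\theta\|=\tan\alpha\},$$
where $\alpha\in(0,\pi/2)$ solves $4\alpha+2\sin2\alpha=\pi$. Substitution shows that $\pi/8<\alpha<\pi/6$. By rotational invariance, moduli of continuity and lower bounds for $\nabla R$ reduce to the case $d\le3$, so they are independent of $d$.

**Lemma 3.** Let $\theta\in\Sigma$, $t=\langle a,\theta\rangle$ and $\beta=|\tau|$. Then $M(\theta)\succeq\frac12(I-ee^\top)$, and
$$4\,\mathbb E[\beta^21_{\{t>\beta\}}]+4\,\mathbb E[(2\beta-\beta^3)\,t\,1_{\{t>\beta\}}]<0.24.$$

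*Proof.* The wedge $W(\theta)$ has half-angle $\alpha$ about $\theta$. In polar coordinates, one finds that $M(\theta)$ has eigenvalue $1$ on $\theta$, eigenvalue $(4\alpha-2\sin2\alpha)/\pi$ on $e$, and eigenvalue $4\alpha/\pi>1/2$ on $\{\theta,e\}^\perp$. This proves the first claim, and shows that the first term above equals $1-\frac8\pi\sin\alpha\cos\alpha$.

Let $\psi$ be the standard normal density. The variable $t\sim N(0,\tan^2\alpha)$ is independent of $\beta$, and $(\beta^2\psi)'=(2\beta-\beta^3)\psi$. Hence the second term is $8\,\mathbb E[t_+^3\psi(t)]=\frac8\pi\sin^3\alpha\cos\alpha$. The sum is $1-\frac8\pi\sin\alpha\cos^3\alpha$. This expression decreases on $[\pi/8,\pi/6]$, and equals $1-(1+\sqrt2)/\pi<0.24$ at $\pi/8$. ∎

By the Hessian formula in [24, Proposition 3.1], the sum in Lemma 3 equals $1+\langle\nabla^2R(\theta)e,e\rangle$.

## 3 The Iteration Operator and Its Fixed Points

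Write $z^+=T(z)$ for one step of (5). To each $z$ we attach the vectors $x=A\theta$, $w$ and $y$ of (5), as well as
$$u:=x-z\in V^\perp,\qquad v:=(w-y)/\gamma\in\partial g(y).$$
Then $w=(1+\gamma)x+u$ and $v_i=\chi_{\beta_i}(w_i)$, where

$$\chi_\beta(w):=\begin{cases}0,&w\le\beta\quad\text{(inactive)},\\ (w-\beta)/\gamma,&\beta<w\le(1+4\gamma)\beta\quad\text{(pinned)},\\ 4w/(1+4\gamma),&w>(1+4\gamma)\beta\quad\text{(active)}.\end{cases}$$

We call these cases *regimes*, and call $\beta$ and $(1+4\gamma)\beta$ the *breakpoints*. The slopes of $\chi_\beta$ lie in $[0,1/\gamma]$. Moreover, $0\le v_i\le4(y_i)_+\le4|w_i|$, and $v_i=4y_i$ whenever $y_i>\beta_i$. Given two points $z$ and $\tilde z$, we write $\Delta z=\tilde z-z$, $\Delta x=\tilde x-x$, and so on.

**Lemma 4.** We have

$$y-x=u+\gamma(x-v),\quad x^+=x+\lambda\gamma(x-Pv),\quad u^+=(1-\lambda)u+\lambda\gamma P^\perp v,\tag{8}$$

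$$\|\Delta z^+\|^2=\|\Delta z\|^2-\lambda(2-\lambda)\|\Delta y-\Delta x\|^2+2\lambda\gamma\langle\Delta x-\Delta v,\Delta y\rangle.\tag{9}$$

The shadows of the fixed points of $T$ are exactly the stationary points of $\varphi$. The map $T$ is a bijection, and $T^{-1}$ is Lipschitz continuous with constant $(1-\lambda(1+\gamma))^{-1}$.

*Proof.* The identities (8) follow from $y=w-\gamma v$. Since $\Delta u\perp\Delta x$, the first of them gives
$$\langle\Delta z,\Delta y-\Delta x\rangle=-\|\Delta y-\Delta x\|^2+\gamma\langle\Delta x-\Delta v,\Delta y\rangle.$$
This yields (9), a standard identity (cf. [10]).

A point is fixed precisely when $u=\gamma(v-x)$ with $v\in\partial g(x)$. Such a $u\in V^\perp$ exists precisely when $0\in\partial g(x)-x+V^\perp$.

Finally, $2(y-x)=(2y-w)+\gamma x-z$. The map $w\mapsto2y-w$ is nonexpansive, and $\|\Delta w\|\le(1+\gamma)\|\Delta z\|$. Hence $T-I$ has Lipschitz constant $\lambda(1+\gamma)<1$. ∎

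The next result shows why a sharp minimiser can repel. It needs no assumption on the data and is not used later. Its last step follows the eigenvalue argument of [8, 2].

**Proposition 1 (Unstable local minimisers).** Let $\gamma\le1$, and let $\bar z$ be a fixed point at which no $\bar w_i$ is a breakpoint. Let $E_{\rm p}$ and $E_{\rm a}$ be its pinned and active indices. If some unit vector $x\in V$ satisfies
$$\gamma\big(1-4\|1_{E_{\rm a}}x\|^2\big)>5\|1_{E_{\rm p}}x\|,$$
then $\nabla T(\bar z)$ has a real eigenvalue greater than one.

*Proof.* For $\nu>0$, put $t=\nu/(1+\nu)$ and $c=1+(1+\gamma)t$. Let $G$ be diagonal, with entries $0$, $1/(t\gamma)$ and $4/(1+4t\gamma)$ on the inactive, pinned and active indices. Consider the symmetric operator $S(\nu)=(\nu/\gamma-1)I+cPGP$ on $V$.

Suppose $S(\nu)\dot x=0$ with $\dot x\ne0$. Put $\dot v=cG\dot x$ and $\dot u=\gamma P^\perp\dot v/(1+\nu)$. Then $(1+\gamma)\dot x+\dot u=c\dot x+(1-t)\gamma\dot v$, and the derivative of $w\mapsto v$ maps this vector to $\dot v$. By (8), $\dot x-\dot u$ is an eigenvector with eigenvalue $1+\lambda\nu$.

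Let $b=\|1_{E_{\rm p}}x\|$. If $b>0$, the choice $\nu=b$ gives
$$\langle S(\nu)x,x\rangle\le4\|1_{E_{\rm a}}x\|^2-1+5b/\gamma<0.$$
If $b=0$, the form is negative for small $\nu$. As $S(\nu)\succ0$ for $\nu>\gamma$, some $S(\nu)$ is singular. ∎

**Remark 1.** For clean Gaussian data, a spurious stationary point lies on at most $d$ kinks [24, Lemma 4.1]. Near $\Sigma$, the criterion therefore holds with $x=\mathbf e$ when $n/d$ is large. The FB method behaves differently. A sharp local minimiser $\bar x$ satisfies $\bar x\in\operatorname{int}\partial(f+g)(\bar x)$. Hence, for every $\gamma>0$, the FB map $x\mapsto\operatorname{prox}_{\gamma(f+g)}((1+\gamma)x)$ sends a neighbourhood of $\bar x$ to $\bar x$, and damping does not remove this attraction.

Instability of the fixed points leaves open that orbits oscillate among them forever. The rest of the paper rules this out.

## 4 Convergence Away from the Population Saddles

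### 4.1 Boundedness and Local Convergence

Let $\mathcal B:=\{z:\|x\|\le11,\ \|u\|\le120\gamma\}$.

**Lemma 5.** The set $\mathcal B$ is forward invariant. Every orbit enters it after a number of steps bounded in terms of $\|z^0\|$, $\lambda$ and $\gamma$. On $\mathcal B$, we have $\|v\|\le120$ and $\|y-x\|\le C\gamma$. If in addition $\|\theta\pm e\|\ge1/30$ for both signs, then

$$\big\|\theta^+-\theta+\lambda\gamma\nabla R(\theta)\big\|\le C\lambda\gamma(\gamma+\varepsilon)^{1/8}.\tag{10}$$

*Proof.* For any $z$, we have $\|v\|\le5\|x\|+4\|u\|$ and $\|y-x\|\le(1+4\gamma)\|u\|+6\gamma\|x\|$. This gives the two bounds on $\mathcal B$. Since $|v_i-4(y_i)_+|\le4\min\{\beta_i,|y_i|\}$,
$$\|v-4x_+\|\le4\|Ae\|+4\|1_{E_{\rm out}}x\|+8\|y-x\|\le5+\tfrac14\|x\|+9\|u\|,$$
where $x_+$ is the coordinatewise positive part. The vector $(|x_i|)_i$ is orthogonal to $V$, so $P(4x_+)=2x$. Thus (8) gives

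$$\|x^+\|\le(1-\tfrac34\lambda\gamma)\|x\|+\lambda\gamma(5+9\|u\|),\qquad\|u^+\|\le(1-\tfrac\lambda2)\|u\|+5\lambda\gamma\|x\|.\tag{11}$$

These inequalities show that $\mathcal B$ is invariant. They also show that $m=\|x\|+\|u\|/20$ satisfies $m^+\le(1-\lambda\gamma/2)m+5\lambda\gamma$. Hence $m\le11$ after boundedly many steps, and $\|u\|\le120\gamma$ after boundedly many more.

For (10), let $\hat W=\{i:a_i\in W(\theta)\}$, and let $E$ be the exceptional set of Lemma 2(iii). Then
$$\|v-4\cdot1_{\hat W}x\|\le4\|y-x\|+4\|1_Ex\|\le C(\gamma+\varepsilon)^{1/8}.$$
Also $\|4A^*1_{\hat W}A-M(\theta)\|\le4\varepsilon$ by (6). Insert these bounds in $\theta^+=\theta+\lambda\gamma(\theta-(A^*A)^{-1}A^*v)$, and use (7). ∎

**Proposition 2 (Local convergence).** If $z^0\in\mathcal B$ and $\|\theta^0-e\|\le1/30$, then $(z^k)$ converges R-linearly, $\theta^k\to e$, and $\sum_k\|\theta^k-e\|^2\le1/(\lambda\gamma)$. The same holds with $-e$ in place of $e$.

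*Proof.* By Lemma 2(ii), $\bar x=Ae$ minimises $\varphi$. Hence the set $Z$ of fixed points with shadow $\bar x$ is nonempty. Fix $\bar z\in Z$, with associated subgradient $\bar v$, and let
$$D(y):=g(y)-g(\bar x)-\langle\bar v,y-\bar x\rangle.$$
Convexity gives $\langle v-\bar v,y-\bar x\rangle\ge D(y)\ge0$. On the ball of radius $12$, $D$ is Lipschitz continuous with an absolute constant $C_1\ge1$.

Let $z\in\mathcal B$ satisfy $t:=\|x-\bar x\|\le1/24$, and put $\sigma=\|y-x\|$. Since $P\bar v=\bar x$, we have $D(x)\ge\varphi(x)-\varphi(\bar x)\ge t/4$. If $\sigma\le t/(8C_1)$, then $D(y)\ge t/8\ge t(t+\sigma)+t^2$. Otherwise $t(t+\sigma)+t^2\le C\sigma^2$. In both cases, (9) gives

$$\|z^+-\bar z\|^2\le\|z-\bar z\|^2-\tfrac\lambda2\sigma^2-2\lambda\gamma t^2.\tag{12}$$

As $\|z^0-\bar z\|\le1/24$, this holds along the whole orbit. The bound on the sum follows, and so does $z^{k+1}-z^k\to0$.

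The map $I-T$ is piecewise affine. By Robinson's theorem [19], $\operatorname{dist}(z,\operatorname{Fix}T)$ is at most a constant times $\|z-Tz\|$ whenever the latter is small. By (12), every fixed point with $t\le1/24$ lies in $Z$. So for large $k$, the fixed points nearest to $z^k$ lie in $Z$, and (12) makes $\operatorname{dist}(z^k,Z)$ decrease geometrically. Finally, (12) gives $\|z^l-z^k\|\le2\operatorname{dist}(z^k,Z)$ for $l\ge k$. ∎

### 4.2 Reduction to Sojourns

An orbit is *captured* once it reaches a point of $\mathcal B$ with $\theta$ within $1/30$ of $e$ or $-e$. For $\Gamma=\{0\}$ or $\Gamma=\Sigma$, let
$$\mathcal N(\Gamma):=\{z\in\mathcal B:\operatorname{dist}(\theta,\Gamma)\le\delta\}.$$
A *sojourn near $\Gamma$* is a run of consecutive iterates in $\mathcal N(\Gamma)$. We index a sojourn of length $K$ as $z^0,\dots,z^K$. The next argument is a standard one for perturbed gradient descent (cf. [14]).

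**Proposition 3 (At most two sojourns).** There is $K_0=K_0(\lambda,\delta,\gamma)$ such that, before capture, any orbit in $\mathcal B$ consists of at most two sojourns and at most $K_0$ further iterates.

*Proof.* For $\sigma>0$, let $c(\sigma)>0$ be a lower bound for $\|\nabla R\|$ on the set where $\|\theta\|\le12$, $\|\theta\pm e\|\ge1/30$ and $\operatorname{dist}(\theta,\{0\}\cup\Sigma)\ge\sigma$. The function $R$ has a constant value $R(\Gamma)$ on each $\Gamma$. Choose $\sigma<\delta/4$ so that $|R-R(\Gamma)|\le\delta c(\delta/2)/20$ within distance $2\sigma$ of $\Gamma$. Call $k$ a *visit* to $\Gamma$ if $\operatorname{dist}(\theta^k,\Gamma)\le\sigma$.

For small $\gamma$, every step of $(\theta^k)$ has length at most $\sigma$. By (10) and the uniform continuity of $\nabla R$ on bounded sets away from $\pm e$, every time before capture that is not a visit satisfies
$$R(\theta^{k+1})\le R(\theta^k)-\tfrac12\|\nabla R(\theta^k)\|\,\|\theta^{k+1}-\theta^k\|,\qquad\|\theta^{k+1}-\theta^k\|\ge\tfrac12\lambda\gamma c(\sigma).$$
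Runs without a visit therefore have bounded length.

Suppose the orbit leaves $\mathcal N(\Gamma)$ between consecutive visits to $\Gamma$ and $\Gamma'$. It then travels at least $\delta/4$ from points with $\delta/2\le\operatorname{dist}(\theta,\Gamma)\le\delta$. This lowers $R$ by at least $\delta c(\delta/2)/8$, which forces $R(\Gamma')<R(\Gamma)$. So this happens at most once. Hence the iterates from the first to the last visit to each $\Gamma$ form a sojourn, possibly infinite. What remains is at most three runs without a visit. ∎

## 5 Local Minimiser Avoidance of Shadow Sequences

We show that two sojourns which differ in the direction $\mathbf e$ separate exponentially, however close they start.

### 5.1 The Multipliers as Scalar Recursions

Along a sojourn near $\Sigma$, define
$$r^0:=u^0/\gamma,\qquad r^{k+1}:=(1-\lambda)r^k+\lambda v^k,\qquad p^k:=(1+\gamma)x^k-\gamma Pr^k=:A\pi^k.$$
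Then $\|r^k\|\le120$, and $u^k=\gamma P^\perp r^k$ by (8). Hence $w^k=p^k+\gamma r^k$. Each coordinate therefore solves the scalar recursion

$$r^{k+1}=(1-\lambda)r^k+\lambda\chi_\beta(p^k+\gamma r^k).\tag{13}$$

The right-hand side is nondecreasing in $r^k$, and

$$|r^{k+1}|\le(1-\lambda/2)|r^k|+4\lambda|p^k|.\tag{14}$$

Consider two solutions of (13) with the same $\beta$. Let $q^j$ be the difference quotient of $\chi_\beta$ between their arguments at time $j$, or the slope of the regime if the arguments coincide. Put $c^j=1-\lambda+\lambda\gamma q^j\in[0,1]$. For $m\le k$,

$$\Delta r^k=\sum_{j=m}^{k-1}\kappa^{k,j}\Delta p^j+\Big(\prod_{l=m}^{k-1}c^l\Big)\Delta r^m,\qquad\kappa^{k,j}:=\lambda q^j\prod_{l=j+1}^{k-1}c^l\in[0,1/\gamma].\tag{15}$$

For vectors in $\mathcal H$, we read $\kappa^{k,j}$ as a diagonal matrix.

In the direction of the signal, put
$$s^k:=\langle\mathbf e,r^k\rangle,\qquad\xi^k:=\langle\mathbf e,x^k\rangle+\gamma s^k,\qquad\zeta^k:=\langle\mathbf e,p^k\rangle.$$
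These numbers are bounded by $C$, and $|\zeta^k-\langle\pi^k,e\rangle|\le C\varepsilon$. By (8),

$$\xi^{k+1}=(1+\lambda\gamma)\xi^k-\lambda\gamma(1+\gamma)s^k,\qquad\zeta^k=(1+\gamma)\xi^k-\gamma(2+\gamma)s^k.\tag{16}$$

Thus $\xi$ grows unless the feedback $s$ compensates. We bound this feedback first in a Gaussian model.

A *history* is a sequence $\pi^0,\dots,\pi^{N-1}$ in $\mathbb R^d$ with $\operatorname{dist}(\pi^j,\Sigma)\le2\delta$ and $\|\pi^{j+1}-\pi^j\|\le\sqrt\gamma$. Consecutive $\pi^k$ of a sojourn form a history, since $\|\pi^k-\theta^k\|$ and $\|\theta^{k+1}-\theta^k\|$ are at most $C\gamma$.

The *model* of a history is the solution $\hat r^j(a)$ of (13) with $\hat r^0=0$, $p^j=\langle a,\pi^j\rangle$ and $\beta=|\tau|$. We put $\hat w^j=\langle a,\pi^j\rangle+\gamma\hat r^j$, and define $\hat\kappa^{k,j}(a)$ by (15), using the slopes of the regimes of the $\hat w^j$.

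**Lemma 6.** There is $J=J(\lambda)$ such that every history of length $N\ge J$ satisfies:

(i) $\sum_{j<N}\mathbb E[\tau^2\hat\kappa^{N,j}]\le\frac14$;

(ii) $|\mathbb E[\tau\hat r^N]|\le\frac14\max_j|\langle\pi^j,e\rangle|$;

(iii) for $j<N$ and $t>0$, the probability that $\hat w^j$ lies within $t$ of a breakpoint is at most $8t$.

*Proof.* Write $\sum_{j<k}\hat\kappa^{k,j}=m_{\rm p}^k+m_{\rm a}^k$, according to whether the regime at time $j$ is pinned or active. At active times, $\lambda q^j=4(1-c^j)$. By induction, $m_{\rm a}^k\le4$.

Condition on the sign of $\tau$ and on the component of $a$ orthogonal to $e$, and let $\beta=|\tau|$ vary. Then $\hat r^k$ is continuous and piecewise affine in $\beta$. On each interval of constant regimes,
$$\partial_\beta\hat r^k=\operatorname{sign}(\tau)\sum_{j<k}\hat\kappa^{k,j}\langle\pi^j,e\rangle-m_{\rm p}^k.$$
Since $|\langle\pi^j,e\rangle|\le2\delta$, this gives

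$$-\partial_\beta\hat r^k\ge(1-2\delta)m_{\rm p}^k-8\delta.\tag{17}$$

In particular, $\hat w^k$ minus either breakpoint has slope at most $-1/2$ in $\beta$. The density of $\beta$ is at most $1$, so (iii) follows.

Multiply (17) by $\beta^2$ and integrate by parts against the half-normal density:

$$(1-2\delta)\,\mathbb E[\beta^2m_{\rm p}^N]\le\mathbb E[(2\beta-\beta^3)\hat r^N]+8\delta.\tag{18}$$

Choose $\bar\theta\in\Sigma$ within $2\delta$ of $\pi^{N-1}$, and put $t=\langle a,\bar\theta\rangle$. By (14), $\|\hat r^j\|_{L^2}\le8$. Hence $\|\hat w^j-t\|_{L^2}\le2\delta+J\sqrt\gamma+8\gamma$ for $N-J\le j<N$. For fixed $J$, outside an event of probability $o(1)$, these last $J$ regimes are all active if $t>\beta$, and all inactive if $t<\beta$. As $|\chi_\beta(w)|\le4|w|$, we also get $\|\chi_\beta(\hat w^j)-4t1_{\{t>\beta\}}\|_{L^2}=o(1)$ for these $j$. Unrolling the last $J$ steps gives
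$$\|\hat r^N-4t1_{\{t>\beta\}}\|_{L^2}\le C(1-\lambda)^J+o(1),$$
$$\mathbb E[\beta^2m_{\rm a}^N]\le4\,\mathbb E[\beta^21_{\{t>\beta\}}]+4(1-\lambda)^J+o(1).$$
By (18) and Lemma 3, the sum in (i) is at most $0.24+C(1-\lambda)^J+o(1)$. Choosing $J$ large, and then $\delta$ and $\gamma$ small, proves (i).

For (ii), multiply the $e$-component of every $\pi^j$ by $\sigma\in[0,1]$. This gives a history, with model $\hat r_\sigma$. The function $\hat r_0^N$ is invariant under the reflection $\tau\mapsto-\tau$, so $\mathbb E[\tau\hat r_0^N]=0$. For fixed $a$ and all but finitely many $\sigma$,
$$\partial_\sigma\hat r_\sigma^N=\tau\sum_j\hat\kappa_\sigma^{N,j}\langle\pi^j,e\rangle.$$
Integrate over $\sigma$ and apply (i). ∎

### 5.2 From the Model to the Sample

The sign of $\tau$ and the regimes divide $\mathbb R^d$ into at most $2\cdot3^N$ polyhedra, each defined by at most $2N+1$ inequalities. On each of them, $\hat\kappa^{k,j}$ is constant, while $\hat r^j$ and $\hat w^j$ are linear with norms bounded in terms of $N$ and $\gamma$. By (6), replacing $\mathbb E$ with $\mathbb E_n$ in the moments and probabilities below costs $O_{N,\gamma}(\varepsilon)$. This is uniform over histories, so the history may depend on the data.

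**Lemma 7 (Loss of memory).** For every $\eta\in(0,1)$ there is $N_\eta\ge J$ such that the following holds for each $N\ge N_\eta$ and small $\varepsilon$. Along a sojourn near $\Sigma$, for $k\ge N$, the model of $(\pi^{k-N},\dots,\pi^{k-1})$ satisfies $|r_i^k-\hat r^N(a_i)|\le\eta$ outside a set of density $\eta$.

*Proof.* Choose $H$ with $120^2/H^2\le\eta/4$. Let $r_\pm^j(a)$ solve the model recursion from the initial values $\pm H$. If $i\notin E_{\rm out}$ and $|r_i^{k-N}|\le H$, monotonicity places both $r_i^k$ and $\hat r^N(a_i)$ in $[r_-^N(a_i),r_+^N(a_i)]$. Put $D^j=r_+^j-r_-^j$. The event $\{D^N>\eta\}$ is a disjoint union of at most $2\cdot9^N$ polyhedra, each defined by at most $4N+2$ inequalities. By (6), it suffices to show that its Gaussian probability tends to zero as $N\to\infty$, uniformly over histories.

Let $w_\pm^j=p^j+\gamma r_\pm^j$ and $y_\pm^j=w_\pm^j-\gamma\chi_\beta(w_\pm^j)$. Then
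$$r_\pm^{j+1}-r_\pm^j=\tfrac\lambda\gamma(p^j-y_\pm^j),\qquad D^j-D^{j+1}=\tfrac\lambda\gamma(y_+^j-y_-^j)\ge0.$$
If $\beta\notin[y_-^j,y_+^j]$, both solutions are inactive or both are active, and so $D^{j+1}\le(1-\lambda/2)D^j$. On the event $\{D^N>\eta\}$, this occurs at most $B=\frac2\lambda\log(2H/\eta)$ times. At all other times, $|y_+^j-\beta|\le y_+^j-y_-^j$. Summing over $j$, on this event,
$$\Big|\sum_{j<N}(p^j-\beta)\Big|\le\frac\gamma\lambda\big(|r_+^N-H|+2H\big)+\Big(B\sum_{j<N}|y_+^j-\beta|^2\Big)^{1/2}.$$

By (14), the right-hand side has $L^2$ norm $O(\sqrt N)$. It therefore exceeds $N^{2/3}$ with probability $O(N^{-1/3})$. With the conditioning used in Lemma 6, $N^{-1}\sum_j(p^j-\beta)$ is affine in $\beta$ with slope at most $-1/2$. So the left-hand side is at most $N^{2/3}$ with probability at most $4N^{-1/3}$. Hence $\mathbb P(D^N>\eta)=O(N^{-1/3})$. ∎

**Lemma 8 (Confinement).** For every $\eta>0$ there is $k_0$ such that, for small $\varepsilon$, every sojourn of length $K$ near $\Sigma$ satisfies
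$$|\langle\pi^k,e\rangle|\le\eta\quad\text{and}\quad|\langle\mathbf e,x^k\rangle|\le\eta\qquad(k_0\le k\le K-k_0).$$

*Proof.* Fix $\eta'>0$. The vectors $r^k$ and $(\hat r^N(a_i))_i$ have norm at most $C$, the latter by (14). By Lemmas 7 and 2(i), and by (6), $|s^k-\mathbb E[\tau\hat r^N]|$ is as small as we wish for large $N$ and small $\varepsilon$. Lemma 6(ii) then gives
$$|s^k|\le\tfrac14\max_{k-N\le j<k}|\zeta^j|+\eta'\qquad(N\le k\le K).$$
Solving (16) backwards in time gives
$$|\xi^k|\le(1+\gamma)\max_{k\le j<k+N}|s^j|+C(1+\lambda\gamma)^{-N}\qquad(k\le K-N).$$
For large $N$ and $N\le k\le K-N$, the second identity in (16) now yields
$$|\zeta^k|\le2\max_{k\le j<k+N}|s^j|+\eta'\le\tfrac12\max_{|j-k|\le N}|\zeta^j|+3\eta'.$$
By iteration, $|\zeta^k|\le C2^{-m}+6\eta'$ for $mN\le k\le K-mN$. Take $\eta'$ small, $m$ large and $k_0=(m+1)N$. The first two displays then make $s^k$ and $\xi^k$ small as well, and the claim follows. ∎

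The next lemma takes the place of Hessian concentration.

**Lemma 9 (Kernel estimates).** For every integer $L\ge1$ and every $\eta>0$, there are $\eta_1\in(0,\delta)$ and $k_0$ such that the following holds for small $\varepsilon$. Take a sojourn of length $K$ near $\Sigma$ and a time $k\in[k_0,K-k_0]$. For $k-L\le j<k$, let $\tilde w^j\in\mathcal H$ satisfy $\|\tilde w^j-w^j\|\le\eta_1$. Form $\kappa^{k,j}$ from the difference quotients between $w^j$ and $\tilde w^j$. Then
$$\sum_{j=k-L}^{k-1}\langle\mathbf e,\kappa^{k,j}\mathbf e\rangle\le0.26,$$
and $|\langle\mathbf e,\kappa^{k,j}x\rangle|\le\eta\|x\|$ for each such $j$ and every $x\in V$ orthogonal to $\mathbf e$.

*Proof.* Let $t\in(0,\delta)$ be small in terms of $L$, $\eta$ and $\gamma$. Put $N=N_t+L$ and $\eta_1=t^2$. Let $\Pi=(\pi^{k-N},\dots,\pi^{k-1})$, and let $\Pi_0$ be the history obtained by projecting $\Pi$ onto $e^\perp$. We index both models by the times of the sojourn. For each $j\in[k-L,k)$, we have four facts.

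- By Lemma 7, $|w_i^j-\hat w_\Pi^j(a_i)|\le t$ outside a set of density $t$.
- By (15), $|\hat w_\Pi^j-\hat w_{\Pi_0}^j|\le(N+1)|\tau|\max_l|\langle\pi^l,e\rangle|$, the maximum being over $\Pi$. By Lemma 8, for large $k_0$ this is at most $t$ at $a_i$, outside a set of density $t$.
- By Lemma 6(iii) and (6), $\hat w_{\Pi_0}^j(a_i)$ is more than $3t$ from both breakpoints, outside a set of density $25t$.
- By Chebyshev's inequality, $|\tilde w_i^j-w_i^j|\le t$ outside a set of density $t$.

So there is a set $E\supseteq E_{\rm out}$ of density at most $30Lt$, outside which $w_i^j$, $\tilde w_i^j$ and $\hat w_{\Pi_0}^j(a_i)$ share a regime for all these $j$. For $i\notin E$, it follows that $\kappa_i^{k,j}=\hat\kappa_{\Pi_0}^{k,j}(a_i)$. Both kernels lie in $[0,1/\gamma]$. Hence, for every unit vector $\vartheta$,
$$\Big|\langle Ae,\kappa^{k,j}A\vartheta\rangle-\mathbb E\big[\tau\,\hat\kappa_{\Pi_0}^{k,j}\,\langle a,\vartheta\rangle\big]\Big|\le2\gamma^{-1}\|1_EP\|^2+O_{N,\gamma}(\varepsilon).$$
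By Lemma 2(i), the right-hand side is as small as we wish if $t$, and then $\varepsilon$, is small.

The first claim now follows from Lemma 6(i), with $\vartheta=e$. For the second, $\hat\kappa_{\Pi_0}^{k,j}$ is invariant under $\tau\mapsto-\tau$. The expectation above therefore equals $\langle\vartheta,e\rangle\,\mathbb E[\tau^2\hat\kappa_{\Pi_0}^{k,j}]$. If $A\vartheta\perp\mathbf e$, then $|\langle\vartheta,e\rangle|\le\varepsilon$, which finishes the proof. ∎

### 5.3 Global Convergence

Put $\mu:=1+0.7\lambda\gamma$. The next proof is an invariant cone argument, as in stable manifold theory [20], applied to whole sojourns.

**Proposition 4 (Separation of sojourns).** There is $k_0=k_0(\lambda,\delta,\gamma)$ with the following property. Let $(z^k)$ and $(\tilde z^k)$ be sojourns of length $K\ge2k_0$ near the same $\Gamma$. If $\tilde z^{k_0}-z^{k_0}=t\mathbf e$ with $t>0$, then $t\le\mu^{2k_0-K}$.

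*Proof. Case $\Gamma=\Sigma$.* Choose $L$ with $3\gamma^{-1}\mu^{-L}\le0.01$, and $\eta$ with $6L\eta\le0.01$. Take $\eta_1$ and $k_0$ from Lemma 9. By Lemma 8, we may enlarge $k_0$ so that

$$|\langle\mathbf e,\Delta x^k\rangle|\le\eta_1/4\qquad(k_0\le k\le K-k_0).\tag{19}$$

Since $\tilde u^{k_0}=u^{k_0}$, we may restart the auxiliary sequence of the second sojourn at $\tilde r^{k_0}:=r^{k_0}$. Relations (13), (15) and (16) remain valid for $k\ge k_0$. We claim that

$$|\Delta s^k|\le0.29\,\Delta\xi^k,\qquad\|\Delta z^k\|\le2\,\Delta\xi^k\qquad(k_0\le k\le K-k_0).\tag{20}$$

At $k_0$, this holds because $\Delta s^{k_0}=0$ and $\Delta\xi^{k_0}=t$. Suppose it holds at all times $j\in[k_0,k]$, where $k<K-k_0$. For these $j$, (16) gives
$$\Delta\xi^{j+1}\ge\mu\,\Delta\xi^j,\qquad|\Delta\zeta^j|\le(1+2\gamma)\Delta\xi^j.$$
Moreover, $\gamma\|\Delta v^j\|\le\|\Delta w^j\|\le3\Delta\xi^j$. As $\Delta r^j$ is a convex combination of $0$ and the earlier vectors $\Delta v$,
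$$\gamma\|\Delta r^j\|\le3\Delta\xi^j,\qquad\|\Delta p^j\|\le6\Delta\xi^j.$$
Finally, $|\langle\mathbf e,\Delta x^j\rangle-\Delta\xi^j|\le\gamma\Delta\xi^j$. So (19) gives $\Delta\xi^j\le\eta_1/3$, and thus $\|\Delta w^j\|\le\eta_1$.

Lemma 9 therefore applies at time $k+1$, with $\tilde w^j:=w^j$ for $j<k_0$. Use (15) with $m=\max\{k_0,k+1-L\}$. Its last term vanishes if $m=k_0$. Splitting each $\Delta p^j$ into $\Delta\zeta^j\mathbf e$ and an orthogonal part, we obtain
$$|\Delta s^{k+1}|\le\big(0.26(1+2\gamma)+6L\eta+3\gamma^{-1}\mu^{-L}\big)\Delta\xi^{k+1}\le0.29\,\Delta\xi^{k+1}.$$

For the second inequality in (20), we drop the index $k$. Choose $\bar\theta\in\Sigma$ within $\delta$ of $\theta$. Both $y$ and $\tilde y$ are within $o(1)$ of $A\bar\theta$. By Lemma 2(iii), the set $E=\{i:y_i>\beta_i,\ \tilde y_i>\beta_i\}$ contains $\{i:a_i\in W(\bar\theta)\}$, up to a set of density $o(1)$. By Lemma 2(i), (6) and Lemma 3,
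$$4\|1_E\Delta x\|^2\ge\big(\tfrac12-o(1)\big)\|\Delta x\|^2-\tfrac12\langle\mathbf e,\Delta x\rangle^2.$$
Every product $\Delta v_i\Delta y_i$ is nonnegative, and it equals $4(\Delta y_i)^2$ on $E$. Hence
$$\langle\Delta x-\Delta v,\Delta y\rangle\le\|\Delta x\|^2-4\|1_E\Delta x\|^2+9\|\Delta x\|\,\|\Delta y-\Delta x\|.$$
Insert this in (9), and use $18\gamma bc-c^2\le81\gamma^2b^2$ with $b=\|\Delta x\|$ and $c=\|\Delta y-\Delta x\|$. This gives
$$\begin{aligned}\|\Delta z^+\|^2&\le\|\Delta z\|^2+\lambda\gamma\big[(1+o(1))\|\Delta x\|^2+\langle\mathbf e,\Delta x\rangle^2\big]\\&\le\big(4+(5+o(1))\lambda\gamma\big)(\Delta\xi)^2.\end{aligned}$$
Since $4\mu^2\ge4+5.6\lambda\gamma$, this is at most $4(\Delta\xi^{k+1})^2$. Thus (20) holds, and $t\mu^{K-2k_0}\le\Delta\xi^{K-k_0}\le1$.

*Case $\Gamma=\{0\}$.* The vector $v$ is supported on $E(z)=\{i:w_i>\beta_i\}$. An uncorrupted index in this set has $|\langle a_i,e\rangle|\le\|w\|^{1/2}$ or $|w_i|>\|w\|^{1/2}$. Therefore

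$$|E(z)|\le2\varepsilon+\|w\|^{1/2}+\|w\|.\tag{21}$$

On $\mathcal N(\{0\})$, Lemma 2(i) and the bound $\|v\|\le5\|z\|$ then give $\|Pv\|\le0.2\|z\|$. By (8), $\|u\|\le\|x\|$ implies $\|x^+\|\ge\mu\|x\|$. By (11), $\|u^+\|\le(1-\lambda/4)\max\{\|u\|,\|x\|\}$. So once $\|u\|\le\|x\|$ holds, it persists. At each time $k$ of a sojourn, either
$$\|u^k\|\le\|x^k\|\le\mu^{k-K}\qquad\text{or}\qquad\|x^k\|<\|u^k\|\le(1-\lambda/4)^k.$$

For large $k_0$ and small $\varepsilon$, (21) now shows that $E=E(z^k)\cup E(\tilde z^k)$ satisfies $\|1_EP\|\le\gamma/10$ whenever $k_0\le k\le K-k_0$. Write $\gamma\Delta v=Q\Delta w$, where $Q$ is diagonal, supported on $E$, and has entries in $[0,1]$. If $\|\Delta u\|\le\|\Delta x\|$, then $\|\Delta w\|\le2\|\Delta x\|$, and (8) gives
$$\|\Delta x^+\|\ge(1+0.8\lambda\gamma)\|\Delta x\|,\qquad\|\Delta u^+\|\le\|\Delta u\|+0.2\lambda\gamma\|\Delta x\|\le\|\Delta x^+\|.$$
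Since $\Delta u^{k_0}=0$, induction yields $t\mu^{K-2k_0}\le\|\Delta x^{K-k_0}\|\le1$. ∎

**Theorem 1 (Davis–Yin splitting: global recovery).** For every $\lambda\in(0,1)$ there is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$, there are constants $C_0,c_0,\varepsilon>0$ with the following property. Let $d\ge2$ and $n\ge C_0d$, and let $a_1,\dots,a_n$ be independent $N(0,I_d)$ vectors. With probability at least $1-C_0e^{-c_0n}$, the next statement holds simultaneously for all $\theta^\star\ne0$ and all $\beta_1,\dots,\beta_n\ge0$ such that $\beta_i\ne|\langle a_i,\theta^\star\rangle|$ for at most $\varepsilon n$ indices.

For Lebesgue almost every $z^0\in\mathcal H$, the iterates (5) converge R-linearly, and $\theta^k$ tends to $\theta^\star$ or $-\theta^\star$, the two global minimisers of (3).

*Proof.* By Lemma 1 and homogeneity, we may work under Assumption 1. The global minimisers are identified in Lemma 2(ii). Normalise Lebesgue measure so that the unit ball of $\mathcal H$ has volume one. Let $X_K(\Gamma)$ be the compact set of starting points of sojourns of length $K\ge2k_0$ near $\Gamma$.

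The set $T^{k_0}X_K(\Gamma)$ lies in the ball of radius $12$. By Proposition 4, it meets each line parallel to $\mathbf e$ in a set of diameter at most $\mu^{2k_0-K}$. By Fubini's theorem, its volume is at most $C^n\mu^{2k_0-K}$. The Lipschitz bound for $T^{-1}$ in Lemma 4 then gives $B=B(\lambda,\gamma)\ge1$ with

$$\operatorname{vol}\big(T^{-j}X_K(\Gamma)\big)\le B^{n(j+1)}\mu^{-K}\qquad(j\ge0).\tag{22}$$

Hence $\bigcup_{j,\Gamma}\bigcap_KT^{-j}X_K(\Gamma)$ is a null set. An orbit starting outside it has no infinite sojourn. By Lemma 5 and Proposition 3, it is captured, and Proposition 2 applies. ∎

**Corollary 1 (Length of the global phase).** On the event of Theorem 1, draw $z^0$ uniformly from the ball of radius $\varrho\|\theta^\star\|$ about the origin of $\mathcal H$, where $\varrho>0$. There is $C'=C'(\lambda,\gamma,\varrho)$ such that, with probability at least $1-e^{-n}$, for one choice of sign,
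$$\sum_{k\ge C'n^2}\|\theta^k\mp\theta^\star\|^2\le\frac{\|\theta^\star\|^2}{\lambda\gamma}.$$

*Proof.* By Lemma 5 and Proposition 3, the orbit before capture consists of at most two sojourns and at most $K_1=K_1(\lambda,\gamma,\varrho)$ further iterates. Let $m\ge1$. By (22), the probability that a sojourn of length $K$ starts by time $m$ is at most
$$2(m+1)\varrho^{-2n}B^{n(m+1)}\mu^{-K}.$$
This is at most $e^{-n}/2$ for $K=B'nm$, with a suitable integer $B'=B'(\lambda,\gamma,\varrho)$. Apply this with $m=K_1$ to the first sojourn, and with $m=K_1+B'nK_1$ to the second. Capture then occurs within $C'n^2$ steps, and Proposition 2 gives the bound. ∎

**Remark 2.** For clean data, fixed $d\ge4$ and $n\to\infty$, the conclusion of Theorem 1 holds together with the existence of a spurious sharp local minimiser with asymptotic probability at least $0.136$, by [24]. On that event, the FB method fails on an open set of initial points for every stepsize (Remark 1), while the DY method fails only on a null set. Moreover, no continuous function that is nonincreasing along (5) can have a strict local minimum at a spurious fixed point, since that point would then be Lyapunov stable. So Theorem 1 cannot be obtained from an envelope that preserves strict local minimisers.

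## 6 Conclusion

For robust phase retrieval, the DY method with constant parameters recovers the signal from almost every initial point, with a number of measurements of optimal order and with adversarial outliers. Every spurious local minimiser remains the shadow of a fixed point. The multipliers, however, react to each kink with a delay, and their combined response is governed by the population risk. Splitting can thus improve the quality of the limit, as well as the range of admissible parameters.

The result has limitations. The constants, including the outlier fraction, are not explicit. The linear rate in Proposition 2 depends on the data, and the bound of order $n^2$ in Corollary 1 is probably far from sharp. We use $\lambda<1$ to make $T$ invertible. We use the duplication of measurements in (4) so that each scalar recursion has a single kink. Removing these two restrictions is open.

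It is also open whether the same conclusion holds for other nonsmooth risks with a benign population landscape, such as $\ell_1$ matrix sensing. Our cone argument needs the escape direction to dominate all the others, which is what Lemma 3 provides here.

## References

[1] J. H. Alcantara, C.-p. Lee and A. Takeda, *A four-operator splitting algorithm for nonconvex and nonsmooth optimization*, arXiv:2406.16025.

[2] F. Atenas, *Splitting methods for nonconvex optimisation: convergence and saddle point avoidance through shadow sequences*, arXiv:2512.20433.

[3] F. Atenas and M. Solodov, *Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity*, arXiv:2611.35197.

[4] F. Bian and X. Zhang, *A three-operator splitting algorithm for nonconvex sparsity regularization*, SIAM J. Sci. Comput., 43 (2021).

[5] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM, 36 (1989).

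[6] P. Chen, *Local saddle structure in relaxed averaged alternating reflections algorithms on phase retrieval*, arXiv:2101.11145.

[7] Y. Chen, Y. Chi, J. Fan and C. Ma, *Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval*, Math. Program., 176 (2019).

[8] D. Davis and D. Drusvyatskiy, *Proximal methods avoid active strict saddles of weakly convex functions*, Found. Comput. Math., 22 (2022).

[9] D. Davis, D. Drusvyatskiy and C. Paquette, *The nonsmooth landscape of phase retrieval*, IMA J. Numer. Anal., 40 (2020).

[10] D. Davis and W. Yin, *A three-operator splitting scheme and its optimization applications*, Set-Valued Var. Anal., 25 (2017).

[11] J. C. Duchi and F. Ruan, *Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval*, Inf. Inference, 8 (2019).

[12] A. Fannjiang and Z. Zhang, *Fixed point analysis of Douglas–Rachford splitting for ptychography and phase retrieval*, SIAM J. Imaging Sci., 13 (2020).

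[13] C. Jin, L. T. Liu, R. Ge and M. I. Jordan, *On the local minima of the empirical risk*, NeurIPS, 2018.

[14] C. Josz and L. Lai, *Global stability of first-order methods for coercive tame functions*, Math. Program., 207 (2024).

[15] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, *Gradient descent only converges to minimizers*, COLT, 2016.

[16] G. Li and T. K. Pong, *Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems*, Math. Program., 159 (2016).

[17] Y. Liu and W. Yin, *An envelope for Davis–Yin splitting and strict saddle-point avoidance*, J. Optim. Theory Appl., 181 (2019).

[18] S. Mei, Y. Bai and A. Montanari, *The landscape of empirical risk for nonconvex losses*, Ann. Statist., 46 (2018).

[19] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981).

[20] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

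[21] J. Sun, Q. Qu and J. Wright, *A geometric analysis of phase retrieval*, Found. Comput. Math., 18 (2018).

[22] A. Themelis and P. Patrinos, *Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results*, SIAM J. Optim., 30 (2020).

[23] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing, Cambridge University Press, 2012.

[24] P. Wang, M. Díaz and L. Jiang, *Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization*, arXiv:2611.01384.

[25] A. Yurtsever, V. Mangalick and S. Sra, *Three operator splitting with a nonconvex loss function*, ICML, 2021.

[26] Z. Zheng and L. Xue, *Smoothed robust phase retrieval*, arXiv:2409.01570.
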